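\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{quest}[thm]{Question}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bl}{\operatorname{bl}}
\newcommand{\rng}{\operatorname{rng}}
\newcommand{\pcs}{\operatorname{pcs}}

\title{Error terms of non-alternating games and covering radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the $n$-round values of the non-alternating mean payoff games of T.~Meyerovitch and A.~Young when the graphs may be reducible. We construct binary constrained systems whose covering radii fall short of linear growth by a term of order $n^{1/k}$, for any integer $k\ge2$, of order $\log n$, or tending to infinity more slowly than the inverse of a prescribed primitive recursive function. We also prove that no algorithm decides whether two binary constrained systems have the same covering radius at every length. For integer scores, no other power of $n$ and no slower divergence is possible. With real scores, every rational exponent in $(0,1/2]$ occurs.
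\end{abstract}

\maketitle

\section{Introduction}

This note concerns the finite-round values of the non-alternating mean payoff games of T.~Meyerovitch and A.~Young \cite{MY25}, a variant of the games of Ehrenfeucht and Mycielski \cite{EM}. We show that when the graphs may be reducible, these values approach their linear asymptotics at a wide range of rates, and cannot be compared by any algorithm. Both phenomena occur already for covering radii of binary constrained systems, the application that motivated the games.

We first recall the rules. Alice and Bob own finite directed graphs $G$ and $H$ without sinks, each with an initial vertex, and there is a \emph{score function} $P:\cE_G\times\cE_H\to\R$ on pairs of edges. Alice announces a walk of length $n$ in $G$. Having seen all of it, Bob answers with a walk in $H$. The value of this game is
\[
V(n)=\max_{(e_1,\dots,e_n)}\ \min_{(f_1,\dots,f_n)}\ \sum_{j=1}^nP(e_j,f_j).
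\]
When $v=\lim V(n)/n$ exists, we call $D(n)=vn-V(n)$ the \emph{error term}.

A set $F\subseteq\{0,1\}^{n_0}$ of forbidden words defines a \emph{binary constrained system} $\cC$. Here $\cC_n$ is the set of words of length $n$ with no subword in $F$, which we assume to be nonempty for all $n$. The \emph{covering radius} $R(\cC_n)$ is the largest Hamming distance from a word in $\{0,1\}^n$ to $\cC_n$. The limit $R(\cC)=\lim R(\cC_n)/n$ exists \cite[Proposition 7]{EMS}, and the error term of $\cC$ is $D_\cC(n)=nR(\cC)-R(\cC_n)$.

For irreducible graphs, the existence of $v$ is part of \cite[Theorem 3.1]{MY25}, and the estimate $|D(n)|=O(\sqrt n)$ is stated in \cite[Section 4]{MY25}. For primitive graphs, integer scores and free initial vertices, the same authors later proved much more \cite[Lemma 4.8]{MY26}: the sequence $D(n)$ is eventually periodic, and an algorithm finds its preperiod and period. In that case the error term is bounded, and one can decide whether two games have the same values. We show how far these conclusions survive for general graphs.

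\begin{itemize}
\item There are binary constrained systems with error term $cn^{1/k}+O(1)$, for any integer $k\ge2$ and some $c>0$, and with error term $\Theta(\log n)$. The error term can also tend to infinity more slowly than the inverse of any prescribed primitive recursive function (Theorem~\ref{thm:rates}).
\item It is undecidable whether two binary constrained systems satisfy $R(\cC_n)=R(\cC'_n)$ for all $n$ (Theorem~\ref{thm:undec}).
\item These rates are extremal. For every game with integer scores, $D(n)$ is bounded, or is $\Theta(n^{1/k})$ for an integer $k\ge2$, or lies between the inverse of a primitive recursive function and $O(\log n)$ (Theorem~\ref{thm:class}).
\item With real scores, $D(n)=\Theta(n^\theta)$ occurs for every rational $\theta\in(0,1/2]$ (Theorem~\ref{thm:real}).
\end{itemize}

Covering radii are known to be values of games. The first two results rest on a converse: under mild normalizations, the values of a game in which Alice is unconstrained are \emph{exactly} the covering radii of a binary constrained system, after a linear change of length (Theorem~\ref{thm:sim}).

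Related phenomena are known for tropical automata, in which the available transitions depend on the letter being read. Fractional powers appear in \cite{Simon,CDZ}, and there even the linear growth rate is uncomputable \cite{DGM}. Those constructions do not apply directly here, because Alice cannot forbid any of Bob's moves. Our methods come instead from the theory of vector addition systems with states. Encoding Hilbert's tenth problem by counters that compute polynomials from below is an idea of Rabin and Hack \cite{Hack}, and counters of Ackermann type go back to Mayr and Meyer \cite{MM}. Zuleger \cite{Zuleger} proved that the longest run of a strongly connected system, started with counters at most $N$, has length $\Theta(N^k)$ or at least exponential. See \cite{KLV} for the higher growth rates. Our Lemma~\ref{lem:poly} adapts Zuleger's method to runs that must also end near the origin. Lemma~\ref{lem:pr} uses the pumping argument from the decidability of reachability \cite{Kosaraju,LS}.

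The plan of the note is the following. Section~\ref{sec:def} fixes terminology and gives a calculus for building Bob's graph. Section~\ref{sec:sim} turns games into covering radii. Section~\ref{sec:lower} contains the examples and the undecidability theorem, and Section~\ref{sec:class} proves the classification for integer scores. Section~\ref{sec:open} lists some questions that remain.

\section{Defining free games and penalties}\label{sec:def}

Graphs may have loops and parallel edges. An edge $e$ has source $s(e)$ and target $t(e)$, and an irreducible graph has at least one edge. The prefixes of a word or walk include the empty one and the whole. We write $|w|_a$ for the number of letters $a$ in $w$. Implied constants never depend on $n$ or $N$. Note that $|V(n+1)-V(n)|\le\|P\|$, where $\|P\|=\max|P|$.

In a \emph{free game} $(A,H,P)$, Alice chooses any word over a finite alphabet $A$, and Bob chooses a walk in $H$ starting wherever he likes. This is a special case of the game above. Let $G$ have one vertex with a loop for each letter, and give $H$ a new initial vertex from which a copy of every edge leaves.

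The covering radius $R(\cC_n)$ is, up to $O(1)$, the value of a free game with scores in $\{0,1\}$. To see this, take the de Bruijn graph whose edges are the allowed words of length $n_0$, delete sinks repeatedly, and compare Alice's bit with the first bit of Bob's edge. Every word spelled by a walk lies in $\cC_n$, and every word of $\cC_n$ agrees with such a word outside a bounded suffix.

A \emph{penalty} is a function on $A^*$ of the form
\[
\phi(w_1\cdots w_n)=\max_{(f_1,\dots,f_n)}\sum_{j=1}^nW(w_j,f_j).
\]
Here the maximum is over all walks in a graph $H$ with a loop at every vertex, and $W:A\times\cE_H\to\Z$. We put $\phi_{\min}(n)=\min_{w\in A^n}\phi(w)$. For any constant $M_0$, the free game with score $M_0-W$ has value
\begin{equation}\label{eq:pen}
V(n)=M_0n-\phi_{\min}(n).
\end{equation}

\begin{lemma}\label{lem:calc}
The following are penalties, and in each case $H$ and $W$ can be computed from the data.
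\begin{enumerate}
\item Every function $x:A^*\to\Z$ that is additive under concatenation.
\item $\phi+\psi$ and $\max(\phi,\psi)$, for penalties $\phi$ and $\psi$.
\item $\widehat\phi(w)=\max\{\phi(u):u\text{ is a prefix of }w\}$, for a penalty $\phi$.
\item For $S,T\subseteq A$, the number $\beta_{S,T}(w)$ of letters of $w$ that lie in $S$ and are not immediately followed by a letter of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use a single loop. For (2), use the product and the disjoint union of the two graphs. For (3), add a vertex with a loop and an edge to it from every old vertex, with $W=0$ on the new edges.

For (4), use the complete graph with loops on $\{0,1\}$, and put $W(a,q\to q')=q'1_S(a)-q1_T(a)$. The walk through $q_0,\dots,q_n$ collects $\sum_{j=0}^nq_j\bigl(1_S(w_j)-1_T(w_{j+1})\bigr)$, where the undefined letters $w_0$ and $w_{n+1}$ contribute zero. Maximize over each $q_j$ separately.
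\end{proof}

We will use three penalties given by this lemma.
\begin{itemize}
\item The \emph{range} $\rng_x=\widehat x+\widehat{(-x)}$ of an additive function $x$. It bounds $|x|$ on every subword.
\item The number $\bl_a=\beta_{\{a\},\{a\}}$ of maximal blocks of consecutive letters $a$.
\item When $A$ is the edge set of a graph, the number $\pcs=\sum_q\beta_{t^{-1}(q),s^{-1}(q)}$ of maximal walks into which a word splits. The sum is over the vertices $q$.
\end{itemize}

\section{Non-alternating games as covering radii}\label{sec:sim}

This section is devoted to the following theorem.

\begin{thm}\label{thm:sim}
Let $(A,H,P)$ be a free game in which $H$ has a loop at every vertex. Let $M$ be an integer such that $|A|,|\cE_H|\le M$ and $P$ takes values in $\{2,\dots,M\}$. One can compute integers $n_0,\ell,L$, depending only on $M$, and a set $F\subseteq\{0,1\}^{n_0}$ whose constrained system satisfies
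\[
R(\cC_n)=V\left(\left\lfloor\frac{n-\ell}{L}\right\rfloor\right)\qquad\text{for all }n\ge n_0.
\]
\end{thm}

\begin{proof}
We will encode Alice's letters by sparse patterns. Wherever a word comes close to a pattern, Bob must write an edge of $H$ into it, and the number of bits he must change is the score.

\emph{Patterns.} Number positions from $0$. Put
\[
r=8M+2,\qquad \ell=2^r,\qquad L=2^{r(M+1)+1},\qquad \Lambda=L+\ell.
\]
Let $S=\{2^0,\dots,2^{r-1}\}$, and choose disjoint $r$-element sets $T_a\subseteq\{2^r,2^{r+1},\dots,2^{r(M+1)-1}\}$ for $a\in A$. The \emph{pattern} $\kappa_a\in\{0,1\}^\Lambda$ is the indicator of $S\cup T_a\cup(L+S)$. The positions in $[L/2,L)$ form the \emph{pad}, on which all patterns vanish.

An \emph{occurrence} of $a$ is a subword of length $\Lambda$ that differs from $\kappa_a$ in at most $2M$ positions inside the pad and at most $2M$ positions outside it. Its \emph{weight} is the number of ones in its pad. Its \emph{label} is the sum of the positions of these ones, measured from the start of the occurrence, modulo $|\cE_H|$. We identify labels with edges of $H$. The pad has more than $2M$ positions in each residue class.

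Two distinct occurrences in a word start at least $L$ apart. Since each is within distance $4M$ of a pattern, it suffices to find more than $8M$ disagreements between the two patterns. Patterns of different letters in the same place disagree in $2r$ positions. If the second pattern is shifted by $0<j<L$, its $r$ ones at $j+S$ lie within the first pattern. The one at $j+s$ is matched only if $j\equiv s'-s\pmod L$ for a power of two $s'<L/2$. The nonzero differences of such powers are distinct modulo $L$, so at most one is matched. This leaves at least $r-1>8M$ disagreements.

\emph{The system.} Put $B=2\Lambda+(\Lambda+1)L$ and $n_0=2B+\Lambda+1$. Consider the following conditions on a word.
\begin{itemize}
\item[(a)] Each occurrence of a letter $a$ with label $f$ has weight at least $P(a,f)$.
\item[(b)] The labels of the occurrences, read in order, form a walk in $H$.
\item[(c)] Each subword of length $n_0-1$ contains an occurrence.
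\end{itemize}
Let $F$ consist of the words of length $n_0$ that violate one of them. Under (c), any two consecutive occurrences lie in a subword of length at most $n_0$. So for $n\ge n_0$, the set $\cC_n$ consists exactly of the words satisfying (a)--(c). Fix such an $n$ and put $m=\lfloor(n-\ell)/L\rfloor$. This is the largest number of points in $[0,n-\Lambda]$ that are mutually at least $L$ apart.

\emph{The upper bound.} Suppose first that $x\in\{0,1\}^n$ satisfies (c) and has $m'$ occurrences, of letters $a_1,\dots,a_{m'}$. Choose a walk $(f_i)$ with $\sum_iP(a_i,f_i)\le V(m')$. If the $i$th occurrence has weight less than $P(a_i,f_i)$, add ones to its pad until the weight is $P(a_i,f_i)$, choosing the last one so that the label becomes $f_i$. Otherwise, move a single one within the pad so that the label becomes $f_i$.

Either operation changes at most $P(a_i,f_i)$ bits and leaves an occurrence of $a_i$. Any other occurrence, before or after the change, starts at least $L$ away and so does not meet this pad. Hence no occurrence is created or destroyed, and $x$ is within distance $V(m')$ of $\cC_n$.

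Now let $x$ be arbitrary. As long as some subword $[i-B,i+\Lambda+B)$ contains no occurrence, overwrite $[i,i+\Lambda)$ with a pattern. At that moment no occurrence starts in $[i-B,i+B]$. So none is destroyed, and the process ends, say after $j$ steps, with a word that satisfies (c) and has $m'$ occurrences.

The sites $i$ are more than $B$ apart, and an occurrence created at a site starts less than $\Lambda$ from it. So in the final word, no occurrence starts in any of the $j$ disjoint intervals $[i+\Lambda,i+B-\Lambda]$. Each interval lies in $[0,n-\Lambda]$ and has room for $\Lambda$ points at distance at least $L$ from each other and from its ends. Therefore $m'+j\Lambda\le m$. Since $V$ increases by at least $1$ in each round, the distance from $x$ to $\cC_n$ is at most $j\Lambda+V(m')\le V(m)$.

\emph{The lower bound.} Let $a_1\cdots a_m$ be an optimal word for Alice. Form $x$ by placing $\kappa_{a_i}$ in the window $[(i-1)L,(i-1)L+\Lambda)$ for each $i$, and zeros elsewhere. Consecutive patterns agree on their overlap. Given $y\in\cC_n$, say that $i$ \emph{survives} if $y$ has an occurrence of $a_i$ in the $i$th window.

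Between surviving windows $i<i'$, the word $y$ has at most $i'-i-1$ occurrences. Using (b) and inserting loops, we obtain a walk $(f_1,\dots,f_m)$ in which $f_i$ is the label of the $i$th window whenever $i$ survives.

If $i$ survives, then by (a) the words $x$ and $y$ differ in at least $P(a_i,f_i)$ positions of its pad, and these positions lie in no other window. If $i$ does not survive, they differ in more than $2M\ge2P(a_i,f_i)$ positions of its window. Each position lies in at most two windows. So the distance from $x$ to $y$ is at least $\sum_iP(a_i,f_i)\ge V(m)$.
\end{proof}

Taking $M_0$ large in \eqref{eq:pen} gives the following.

\begin{cor}\label{cor:sim}
For every penalty $\phi$ with $\phi_{\min}(n)=o(n)$, there are a binary constrained system $\cC$ and integers $\ell,L$ such that $D_\cC(n)=\phi_{\min}(\lfloor(n-\ell)/L\rfloor)+O(1)$.
\end{cor}

\section{Lower bounds in the non-alternating game}\label{sec:lower}

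We prove three theorems in this section.

\begin{thm}\label{thm:rates}
Each of the following holds for some binary constrained system $\cC$.
\begin{enumerate}
\item Given an integer $k\ge2$: $D_\cC(n)=cn^{1/k}+O(1)$ for some $c>0$.
\item $D_\cC(n)=\Theta(\log n)$.
\item Given a primitive recursive function $g$: $D_\cC(n)\to\infty$, yet for all large $N$ we have $D_\cC(n)\le N$ whenever $n\le g(N)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:undec}
No algorithm decides, from their sets of forbidden words, whether two binary constrained systems satisfy $R(\cC_n)=R(\cC'_n)$ for all $n$. The same is true with ``for all large $n$'' in place of ``for all $n$''.
\end{thm}

\begin{thm}\label{thm:real}
For every rational $\theta\in(0,1/2]$, there is a game with real scores and irreducible $G$ such that $D(n)=\Theta(n^\theta)$.
\end{thm}

\begin{remark}
By Theorem~\ref{thm:class} below, integer scores cannot give, for instance, the exponent $2/5$.
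\end{remark}

For a nonzero polynomial $Q(X_1,\dots,X_h,Y_1,\dots,Y_h)$ with nonnegative integer coefficients, put
\[
Q^*(N)=\max\{Q(x,y): x_i,y_i\text{ are positive integers with }x_i+y_i=N+2\text{ for all }i\}.
\]

\begin{lemma}\label{lem:gadget}
From $Q$ one can compute a penalty $\phi\ge0$ such that, for all integers $n,N\ge0$,
\[
\phi_{\min}(n)\le N\iff n\le NQ^*(N).
\]
\end{lemma}

\begin{proof}
A \emph{gadget} of degree $d\ge0$ consists of letters $b,a_1^\pm,\dots,a_d^\pm$. For a word $w$, possibly containing other letters too, let $T_i$ count the letters among $b,a_1^\pm,\dots,a_i^\pm$. For $1\le i\le d$, let $s_i=\bl_{a_i^+}+\bl_{a_i^-}$, and let $r_i$ be the range of $|w|_{a_i^+}-|w|_{a_i^-}$. Put
\[
\sigma=\max(0,s_1-T_0,\dots,s_d-T_{d-1}),\qquad r_0=T_0+\sigma.
\]
All of these are penalties. A block of $a_i^+$ or $a_i^-$ has length at most $r_i$, so $T_i-T_{i-1}\le r_is_i\le r_i(T_{i-1}+\sigma)$. That is, $T_i+\sigma\le(1+r_i)(T_{i-1}+\sigma)$, and hence
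\begin{equation}\label{eq:gadget}
T_d\le r_0(1+r_1)\cdots(1+r_d).
\end{equation}
This bound is attained. Given integers $N,\rho_1,\dots,\rho_d\ge0$, write $b^N$. Then, for $i=1,\dots,d$ in turn, write $N\prod_{j<i}(1+\rho_j)$ blocks that alternate between $(a_i^+)^{\rho_i}$ and $(a_i^-)^{\rho_i}$. The resulting word has length $N\prod_i(1+\rho_i)$, and all its prefixes have $\sigma=0$, $r_0\le N$ and $r_i\le\rho_i$.

Write $Q$ as a sum of monomials with coefficient $1$, allowing repetitions. Give each monomial its own gadget of the same degree, and attach the ranges $r_1,\dots,r_d$ to the factors of the monomial. Let $\xi_i$ be the maximum of $0$ and all ranges attached to a factor $X_i$, and define $\eta_i$ likewise for $Y_i$. Let $\phi$ be the maximum of all the sums $\xi_i+\eta_i$ and of the penalties $r_0$ of all gadgets.

If $\phi(w)\le N$, put $x_i=1+\xi_i(w)$ and $y_i=N+1-\xi_i(w)\ge1+\eta_i(w)$. Summing \eqref{eq:gadget} over the gadgets gives $|w|\le NQ(x,y)\le NQ^*(N)$.

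Conversely, let $(x,y)$ attain $Q^*(N)$. Concatenate the words above for all gadgets, using $\rho=x_i-1$ for a factor $X_i$ and $\rho=y_i-1$ for a factor $Y_i$. The result has length $NQ^*(N)$, and $\phi\le N$ on all its prefixes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
By Corollary~\ref{cor:sim}, it suffices to construct suitable penalties.

(1) For $Q=X_1^{k-1}$ we have $NQ^*(N)=N(N+1)^{k-1}$. So Lemma~\ref{lem:gadget} gives $\phi_{\min}(n)=n^{1/k}+O(1)$.

(2) On $\{a,b\}^*$ put $x=|w|_a-2|w|_b$, $y=|w|_b-2|w|_a$ and $\phi=\max(\bl_a+\bl_b,\widehat x,\widehat y)$. If $\phi(w)\le N$, then $w$ has at most $N$ blocks, and a block that begins after $t$ letters has length at most $N+2t$. Hence $|w|\le N3^N$. On the other hand, the first $N$ blocks of $ab^2a^4b^8\cdots$ form a word of length $2^N-1$ whose prefixes all have $\phi\le N$. So $\phi_{\min}(n)=\Theta(\log n)$.

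(3) Consider the Ackermann functions $F_0(N)=N+1$ and $F_{j+1}(N)=F_j^{\circ(N+1)}(1)$. We build graphs $\cA_j$, each with an entry and an exit vertex, whose edges update counters $z,c_1,\dots,c_j$. The graph $\cA_0$ is a single edge from entry to exit that adds $1$ to $z$. To form $\cA_{j+1}$, add to $\cA_j$ a new entry, a new exit, and four edges:
\begin{itemize}
\item a loop at the new entry that subtracts $1$ from $z$ and adds $1$ to $c_{j+1}$;
\item an edge from the new entry to the new exit that adds $1$ to both $z$ and $c_{j+1}$;
\item an edge from the new exit to the old entry that subtracts $1$ from $c_{j+1}$;
\item an edge from the old exit to the new exit that changes nothing.
\end{itemize}
By induction, some walk from entry to exit takes $(N,0,\dots,0)$ to $(F_j(N),0,\dots,0)$ and keeps all counters nonnegative. It has length at least $F_j(N)-N$. Also by induction, no infinite walk keeps all counters bounded below. Indeed, such a walk would use the new loop finitely often, and then the third edge finitely often, so it would eventually stay in the old graph.

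Regard the counter updates as additive functions on words over the edges of $\cA_j$, and let $\phi$ be the maximum of $\pcs$, $\widehat{(-z)}$ and all the $\widehat{(-c_i)}$. Then $\phi_{\min}(n)\le N$ whenever $N\ge1$ and $n\le F_j(N)-N$. If $\phi_{\min}$ did not tend to infinity, K\"onig's lemma would give an infinite word on whose prefixes $\phi$ is bounded. A tail of it would be an infinite walk with counters bounded below, which is impossible.

Finally, every primitive recursive function is eventually dominated by some $F_j$. So we can choose $j\ge3$ with $F_j(N)-N\ge\max_{i\le2N+1}g(i)$ for large $N$. Then $\phi_{\min}(n)=o(n)$, and for large $N$ and $n\le g(N)$ we get $D_\cC(n)\le N/2+O(1)\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
By Matiyasevich's theorem \cite{Mat}, it is undecidable whether a polynomial $p_0\in\Z[X_1,\dots,X_{h-1}]$ has a root in positive integers. The polynomial $p=1+(X_h-1)(p_0^2-1)$ has such a root if and only if $p_0$ does, and $p(1,\dots,1)=1$.

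Let $\bar p$ be obtained from $p^2$ by replacing each coefficient with its absolute value, and put
\[
Q_0=1+\bar p(X_1+Y_1,\dots,X_h+Y_h),\qquad Q_1=Q_0+1-p(X_1,\dots,X_h)^2.
\]
Both are nonzero and have nonnegative coefficients. Since $Q_0$ is constant on the set where all $x_i+y_i=N+2$, we have
\[
Q_1^*(N)-Q_0^*(N)=\begin{cases}1&\text{if }p\text{ has a root in }\{1,\dots,N+1\}^h,\\0&\text{otherwise.}\end{cases}
\]
Let $\phi^0,\phi^1$ be the penalties from Lemma~\ref{lem:gadget}. If $p$ has no root, then $\phi^0_{\min}=\phi^1_{\min}$. If it has one, then $\phi^1_{\min}(m)\le N<\phi^0_{\min}(m)$ for all large $N$, where $m=NQ_1^*(N)$.

Apply \eqref{eq:pen} and Theorem~\ref{thm:sim} to both penalties, with the same $M_0$ and the same $M$. The two resulting systems have covering radius $0$ for $n<n_0$. Their covering radii agree for all $n$ if $p$ has no root, and differ for infinitely many $n$ if it has one.
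\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
The case $\theta=1/2$ follows from Theorem~\ref{thm:rates}. Otherwise write $1/\theta=2+\tau$, where $\tau=m/d$ for positive integers $m,d$. There is a badly approximable $d\times m$ matrix \cite{Schmidt}, that is, a real matrix $\Xi$ and a constant $c>0$ with
\begin{equation}\label{eq:bad}
\|\Xi q-p\|_\infty\ge c\|q\|_\infty^{-\tau}\qquad(0\ne q\in\Z^m,\ p\in\Z^d).
\end{equation}
We may assume that its entries lie in $[0,1]$.

The vertices of $G$ are the sign vectors $\epsilon\in\{\pm1\}^m$, and any one of them may serve as the initial vertex. For all $\epsilon',\epsilon$, all $i\le m$ and all $p\in\{-1,0,1\}^d$, there is an edge $e$ from $\epsilon'$ to $\epsilon$. Its \emph{displacement} $x(e)\in\Z^m$ is $\epsilon_i$ times the $i$th basis vector, and we put $z(e)=\Xi x(e)-p$. A \emph{leg} of a walk is a maximal run of edges with the same target. The length of a leg is the $\ell^1$ norm of its displacement.

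We now allow real $W$ in penalties, which does not affect the proof of Lemma~\ref{lem:calc}. For $j\le d$, define $\psi_j$ by the complete graph with loops on $\{\pm1\}$. Let $W(e,\sigma\to\sigma')$ be $\sigma'z_j(e)$, decreased by $2$ if $e$ is a loop and $\sigma\ne\sigma'$. Bob can choose a sign for each leg at no cost, so on walks
\[
\psi_j\ge\sum_{\text{legs }u}|z_j(u)|.
\]
If $|z_j|\le1$ on all prefixes of legs, summation by parts shows that a change of sign inside a leg gains at most $2$. In that case equality holds.

Let $\phi=\sum_j\psi_j+\sum_i\rng_{x_i}$. Use the graph of $\phi$ for Bob, with a free start as in Section~\ref{sec:def}, and use $-W$ as the score. Then $-V(n)$ is the minimum of $\phi$ over Alice's walks of length $n$.

Suppose a walk has $\phi\le N$. Each leg has length at most $N$, so by \eqref{eq:bad} it contributes at least $cN^{-\tau}$ to $\sum_j\psi_j$. Hence there are at most $N^{1+\tau}/c$ legs, and $n\le N^{2+\tau}/c$.

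Conversely, given $N$, Dirichlet's theorem provides $q\ne0$ with $\|q\|_\infty\le N$ such that $\Xi q$ is within $N^{-\tau}$ of $\Z^d$. By \eqref{eq:bad}, $\|q\|_\infty=\Theta(N)$. Alice makes legs with displacements $q,-q,q,\dots$ and alternately opposite sign vectors. She chooses the vectors $p$ so that every $z_j$ stays in $[-\frac12,\frac12]$ on prefixes of legs. Then each complete leg has $|z_j|\le N^{-\tau}$. For $n\le N^{2+\tau}$ she uses $O(N^{1+\tau})$ legs, of which only the last can be incomplete, so $\phi=O(N)$. Thus $v=0$ and $D(n)=\Theta(n^{1/(2+\tau)})$.
\end{proof}

\section{The error term for integer scores}\label{sec:class}

We now show that the rates in Theorem~\ref{thm:rates} cannot be pushed further.

\begin{thm}\label{thm:class}
Let $G$ and $H$ be graphs without sinks, with any initial vertices, and let $P$ be integer-valued. Then $v=\lim V(n)/n$ exists, and exactly one of the following holds.
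\begin{enumerate}
\item $D(n)$ is bounded.
\item $D(n)=\Theta(n^{1/k})$ for an integer $k\ge2$.
\item $D(n)=O(\log n)$, and there is a primitive recursive function $g$ such that $D(n)\ge N$ whenever $n\ge g(N)$.
\end{enumerate}
In particular, this trichotomy holds for $D_\cC$ for every binary constrained system $\cC$.
\end{thm}

A \emph{counter graph} is a graph with edge set $E$, labels $x=(x_1,\dots,x_d):E\to\Z^d$, and a set $I$ of \emph{guarded} coordinates. The \emph{count vector} of a walk records how often it uses each edge. We extend $x$ linearly to $\R^E$, and so to walks. For $N\ge1$, an \emph{$N$-walk} is a walk $\pi$ such that $\|x(\pi)\|_\infty\le N$ and such that $x_i\ge-N$ on all prefixes of $\pi$ for all $i\in I$.

Let $\delta(n)$ be the least positive integer $N$ for which an $N$-walk of length $n$ exists. In an irreducible counter graph we can extend, shorten and connect walks, so
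\begin{equation}\label{eq:delta}
\delta(n+1)=\delta(n)+O(1),\qquad\delta(n+n')\le\delta(n)+\delta(n')+O(1).
\end{equation}

A \emph{circulation} is a vector $\mu\in\R^E_{\ge0}$ with equal inflow and outflow at each vertex. Its support is a vertex-disjoint union of irreducible graphs, called its \emph{components}. If $\mu$ is integral, its restriction $\mu|_K$ to a component $K$ is the count vector of a closed walk, called an \emph{Euler tour} of $\mu|_K$.

We use two classical results.

\emph{Hoffman's bound} \cite{Hoffman}. For every real matrix $B$ there is a constant $C$ such that any $z$ with $Bz\ge-\varepsilon$ coordinatewise, where $\varepsilon\ge0$, lies within $C\varepsilon$ of the cone $\{z':Bz'\ge0\}$.

\emph{The effective Dickson lemma} \cite{McAloon,FFSS}. For fixed $d$ and $c$, there is a primitive recursive function $g$ with the following property. If $z_0,\dots,z_m\in\Z_{\ge0}^d$ satisfy $\|z_j\|_\infty\le M+cj$, and there are no $j<j'$ with $z_j\le z_{j'}$, then $m\le g(M)$.

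\begin{lemma}\label{lem:reduce}
For a game as in Theorem~\ref{thm:class}, there are an integer $p$, a constant $C$, a counter graph $\cA$ with all coordinates guarded, and an additional label $c:E\to\Z$, such that:
\begin{itemize}
\item[(A)] $V(pn)\ge c(\pi)-CN$ for every $N$-walk $\pi$ of length $n$;
\item[(B)] for every $n$, some $C$-walk $\pi$ of length $n$ has $c(\pi)\ge V(pn)-C$.
\end{itemize}
Moreover, $\cA$ can be taken to be a disjoint union of irreducible graphs.
\end{lemma}

\begin{proof}
Choose $p$ so that the $p$th Boolean powers of both adjacency matrices are idempotent. Replace $G$ and $H$ by the graphs whose edges are walks of length $p$, with summed scores, and delete vertices that cannot be reached from the initial ones. Now two vertices joined by a walk of some positive length are joined by walks of all positive lengths. In particular, any walk can be made to start at the initial vertex by changing its first edge. So letting both players start anywhere changes the value by $O(1)$. Within this proof, $V$ denotes the value of this modified game, and $b=\|P\|$ its largest absolute score.

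\emph{The counter graph.} Let $K$ range over the strongly connected components of $H$, including single vertices without loops. Write $K\to K'$ if $K\ne K'$ and an edge leads from $K$ to $K'$. The vertices of $\cA$ are the pairs $(g,h)$, where $g$ is a vertex of $G$ and $h$ is an integer function on the vertices of $H$ with $|h|\le4b$. For each edge $e$ from $g$ to $g'$ and each integer vector $(c_K)$ with entries in $[-3b,3b]$, put an edge from $(g,h)$ to $(g',h')$ provided that
\begin{equation}\label{eq:edge}
h(s(f))+c_K\le P(e,f)+h'(t(f))\qquad\text{for all }K\text{ and all edges }f\text{ inside }K.
\end{equation}
The coordinates of $x$ are the differences $c_K-c_{K'}$ for $K\to K'$. Put $c=c_{K_0}$, where $K_0$ contains Bob's original initial vertex.

\emph{Proof of (A).} Let Alice play the edges of $G$ underlying $\pi$, and write $\pi_t$ for the prefix of length $t$. Suppose Bob passes through $K_1\to\dots\to K_r$, entering $K_{j+1}$ at time $t_j$. Summing \eqref{eq:edge} over his stays in the components shows that he pays at least
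\[
c_{K_r}(\pi)+\sum_{j<r}(c_{K_j}-c_{K_{j+1}})(\pi_{t_j})-O(1)\ge c_{K_r}(\pi)-O(N).
\]
Since $K_r$ is reachable from $K_0$ and $\|x(\pi)\|_\infty\le N$, we have $c_{K_r}(\pi)=c(\pi)+O(N)$.

\emph{Proof of (B).} Fix an optimal walk $(e_t)$ for Alice. Let $\Psi_t(u)$ be Bob's least cost for rounds $t+1,\dots,n$ when he starts them at $u$. The same vertices are reachable from $u$ in one step as in two. So for $t\le n-2$, the numbers $\Psi_t(u)$ and $\Psi_{t+1}(u)$ are within $2b$ and $b$, respectively, of the minimum of $\Psi_{t+2}$ over these vertices. Hence $|\Psi_t-\Psi_{t+1}|\le3b$, and this also holds for $t=n-1$.

Put $\Phi_t(u)=\min(\Psi_t(u),V(n)+bt)$. Then $\Phi_0\equiv V(n)$, $\Phi_n\equiv0$, $|\Phi_t-\Phi_{t+1}|\le3b$, and
\[
\Phi_{t-1}(s(f))\le P(e_t,f)+\Phi_t(t(f))\qquad\text{for every edge }f.
\]
It follows that $\Phi_t(u)\le\Phi_t(u')+4b$ whenever $u'$ is reachable from $u$.

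Choose a vertex $u_K$ in each $K$. At time $t$, take $h(u)=\Phi_t(u)-\Phi_t(u_K)$ for $u\in K$. In round $t$, take $c_K=\Phi_{t-1}(u_K)-\Phi_t(u_K)$. These choices satisfy \eqref{eq:edge}, so they define a walk $\pi$ in $\cA$ with $c_K(\pi_t)=V(n)-\Phi_t(u_K)$. Thus $x(\pi)=0$, $c(\pi)=V(n)$, and all coordinates of $x$ are at least $-4b$ on prefixes.

\emph{Making the components irreducible.} We construct a disjoint union $\cB$ of irreducible counter graphs such that each $N$-walk in either $\cA$ or $\cB$ yields an $O(N)$-walk in the other, with the same length and the same $c$ up to $O(1)$. Then (A) and (B) pass to $\cB$. We may ignore walks of bounded length.

Consider a sequence $\cA_1,\dots,\cA_m$ of distinct irreducible components of $\cA$, each reachable from the previous one. For each such sequence, $\cB$ has a component whose vertex set is the product of theirs. An edge of this component moves one factor $j$ along an edge $e$ of $\cA_j$, and selects \emph{transfers} $y_1,\dots,y_{m-1}\in\{0,\dots,\max|x|\}^d$. Put $y_0=y_m=0$. The edge has label $c(e)$, and $m$ blocks of $d$ guarded coordinates. The $i$th block is $y_{i-1}-y_i$, plus $x(e)$ if $i=j$. We pad with zero coordinates so that all components have the same dimension.

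Given an $N$-walk in this component, let $\pi^i$ be its projection to $\cA_i$, and let $Y_i$ be the sum of its transfers $y_i$. The condition on totals gives $x(\pi^1)+\dots+x(\pi^{i-1})=Y_{i-1}+O(N)$ for $i\le m+1$. The guards give $x\ge-N-Y_{i-1}$ on prefixes of $\pi^i$. So joining $\pi^1,\dots,\pi^m$ by shortest paths, and cutting the result to the original length, gives an $O(N)$-walk in $\cA$.

Conversely, an $N$-walk in $\cA$ consists of walks $\pi^1,\dots,\pi^m$ in such a sequence of components, together with boundedly many other edges, which we discard. Let $X(t)$ be the sum of $x$ over the first $t$ remaining edges. Let $\pi^i$ end at time $t_i$, with $t_0=0$. Perform these moves in order in $\cB$, with cumulative transfers
\[
Y_i(t)=\min\{X(t')^+:\min(t,t_i)\le t'\le t_i\}\qquad(1\le i<m).
\]
The minimum and the positive part are taken coordinatewise. We have $Y_i(0)=0$, and the increments of $Y_i$ lie between $0$ and $\max|x|$, so the transfers are allowed.

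Up to time $t_{i-1}$, the $i$th block equals $Y_{i-1}(t)-Y_i(t)\ge0$. For $t_{i-1}\le t\le t_i$ it equals
\[
X(t_{i-1})^+-X(t_{i-1})+X(t)-Y_i(t)\ge X(t)-X(t)^+\ge-O(N).
\]
At time $t_i$ it has size $O(N)$, and afterwards it is constant. Appending boundedly many edges restores the original length.
\end{proof}

\begin{lemma}\label{lem:poly}
In an irreducible counter graph, either $\delta(n)=O(\log n)$, or $\delta(n)=\Theta(n^{1/k})$ for an integer $k\ge1$. If some nonzero circulation $\mu$ has $x(\mu)=0$, then the case $k=1$ does not occur.
\end{lemma}

\begin{proof}
\emph{Bounding $N$-walks.} We define sets $E=E_0\supseteq E_1\supseteq\cdots$, each the support of a circulation, and exponents $a_i\in\{1,2,\dots,\infty\}$ for $i\in I$. They will have the following property for every $l$.
\begin{itemize}
\item[$(U_l)$] An $N$-walk uses edges outside $E_l$ only $O(N^l)$ times. If $a_i\le l$, then $x_i=O(N^{a_i})$ on its prefixes.
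\end{itemize}
At stage $l\ge1$, the sets $E_0,\dots,E_{l-1}$ and the exponents less than $l$ are known. Let $\Gamma_l$ be the cone of circulations $\mu$ supported in $E_{l-1}$ such that $x_i(\mu|_K)=0$ whenever $a_i<l$ and $K$ is a component of $E_{l-a_i}$. Let $E_l$ be the union of the supports of those $\mu\in\Gamma_l$ with $x(\mu)=0$. Let $\Gamma_l^+$ consist of the $\nu\in\Gamma_l$ that are supported in $E_l$ and have $x_i(\nu)\ge0$ for all $i\in I$. Put $a_i=l$ for each $i\in I$ that has no exponent yet and for which $x_i$ vanishes on $\Gamma_l^+$. Exponents that are never assigned are $\infty$.

To prove $(U_l)$ inductively, let $z$ be the count vector of a prefix of an $N$-walk. It conserves flow up to an error of $1$, and has mass $O(N^{l-1})$ outside $E_{l-1}$. If $a_i<l$ and $K$ is a component of $E_{l-a_i}$, the prefix makes $O(N^{l-a_i})$ separate visits to $K$. Each visit changes $x_i$ by $O(N^{a_i})$, so $x_i(z|_K)=O(N^l)$.

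For the whole walk we also have $x(z)=O(N)$. By Hoffman's bound, its count vector is within $O(N^l)$ of $\{\mu\in\Gamma_l:x(\mu)=0\}$, which gives the first half of $(U_l)$. Using this and the guards, Hoffman's bound places the count vector of every prefix within $O(N^l)$ of $\Gamma_l^+$. This gives the second half.

\emph{Choosing circulations.} The cones are rational. So for $l\ge1$ there is an integral $\nu_l\in\Gamma_l^+$ with support $E_l$ and with $x_i(\nu_l)\ge1$ whenever $a_i>l$. There is also an integral $\mu_l\in\Gamma_l$ with support $E_l$ and $x(\mu_l)=0$. After scaling $\mu_l$, the vector $\bar\nu_l=\mu_l-\nu_l$ is a circulation with support $E_l$ as well. Then $x(\bar\nu_l)=-x(\nu_l)$, and
\begin{equation}\label{eq:star}
x_i(\nu_l|_K)=x_i(\bar\nu_l|_K)=0\quad\text{if }a_i\le l\text{ and }K\text{ is a component of }E_{l-a_i}.
\end{equation}
Let $\nu_0=\bar\nu_0$ be any integral circulation with support $E$.

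\emph{Constructing long walks.} Fix $N$, and $l\ge1$ with $E_l\ne\emptyset$. For $j=l,l-1,\dots,0$, define a \emph{lap} of a component $K$ of $E_j$ as follows. Take an Euler tour of $\nu_j|_K$, and call its steps \emph{steps of level $j$}. If $j<l$, splice into it $N$ consecutive laps of each component of $E_{j+1}$ contained in $K$. Let $\pi_l$ consist of $N$ laps of $E_0$. Define $\bar\pi_l$ in the same way from the $\bar\nu_j$. We start all these closed walks at one fixed vertex.

For $h\le j$, the steps of level $j$ in one lap of a component $K$ of $E_h$ have count vector $N^{j-h}\nu_j|_K$. Fix $i\in I$ and $1\le j\le l$, and take $h=\max(0,j-a_i)$. In each complete lap of a component of $E_h$, the steps of level $j$ contribute a nonnegative amount to $x_i$. This follows from \eqref{eq:star} if $a_i\le j$, and from $x_i(\nu_j)\ge1$ otherwise. A prefix of $\pi_l$ contains at most one incomplete such lap, whose steps of level $j$ contribute $O(N^{j-h})=O(N^{\min(a_i,j)})$. The steps of level $0$ contribute $O(N)$. Hence, for an integer constant $C$,
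\[
x_i\ge-CN^{\min(a_i,l)}\ \text{ on prefixes of }\pi_l,\qquad
x_i(\pi_l)\ge\begin{cases}N^{l+1}-CN&\text{if }a_i>l,\\-CN&\text{otherwise.}\end{cases}
\]
Take $C$ large enough to serve for $\pi_1,\dots,\pi_l$, and consider $\pi_1^C\cdots\pi_l^C$. A copy of $\pi_j$ lowers $x_i$ temporarily by at most $CN^r$, where $r=\min(a_i,j)$. If $r\ge2$, the earlier copies of $\pi_{r-1}$ have already raised $x_i$ by at least $CN^r-O(N)$. Every complete copy of any $\pi_j$ lowers $x_i$ by at most $CN$. So $x_i\ge-O(N)$ on all prefixes.

Symmetrically, $x_i\le O(N)$ on all suffixes of $\bar\pi_l^C\cdots\bar\pi_1^C$. Since $x(\pi_j)+x(\bar\pi_j)=2Nx(\nu_0)$, the walk
\[
\pi_1^C\cdots\pi_l^C\,\bar\pi_l^C\cdots\bar\pi_1^C
\]
is an $O(N)$-walk. Its length is $\Theta(N^{l+1})$.

\emph{The polynomial case.} Suppose some $E_k$ is empty, with $k$ minimal. Then $(U_k)$ gives $\delta(n)=\Omega(n^{1/k})$. If $k=1$, the matching upper bound is trivial, and no nonzero circulation has $x(\mu)=0$. If $k\ge2$, the walks above with $l=k-1$ show that, for a fixed $\varepsilon>0$, every $n$ admits $n'\in[\varepsilon n,n]$ with $\delta(n')=O(n^{1/k})$. Apply this repeatedly to the remainder $n-n'$, use \eqref{eq:delta}, and sum a geometric series. This gives $\delta(n)=O(n^{1/k})$.

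\emph{The remaining case.} Suppose no $E_l$ is empty. Take $l$ so large that $a_i\le l$ and $E_{l-a_i}=E_l$ for all finite $a_i$. Fix a closed walk through all vertices. Let $\tau(t)$ be obtained by splicing into it $t$ Euler tours of $\nu_l|_K$ for each component $K$ of $E_l$. Define $\bar\tau(t)$ likewise from $\bar\nu_l$.

If $a_i$ is finite, then $x_i$ is uniformly bounded on subwalks of these walks, by \eqref{eq:star}. If $a_i=\infty$, then for a constant $C$ we have $x_i(\tau(t))\ge t-C$, and $x_i\ge-C(t+1)$ on prefixes of $\tau(t)$. The symmetric statements hold for suffixes of $\bar\tau(t)$. Also $x(\tau(t))+x(\bar\tau(t))$ does not depend on $t$. Hence
\[
\tau(t_1)\cdots\tau(t_N)\,\bar\tau(t_N)\cdots\bar\tau(t_1)
\]
is an $O(N)$-walk whenever $t_j\le1+(t_1+\dots+t_{j-1})/C$ for all $j$. Its length is $\|\mu_l\|_1\sum_jt_j+O(N)$. Every integer $T\ge2$ is such a sum $\sum_jt_j$ with $N=O(\log T)$. By \eqref{eq:delta}, $\delta(n)=O(\log n)$.
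\end{proof}

\begin{lemma}\label{lem:pr}
In an irreducible counter graph, either $\delta$ is bounded, or the length of $N$-walks is bounded by a primitive recursive function of $N$.
\end{lemma}

\begin{proof}
Call a quantity \emph{tame} if, over all $N$-walks, it is bounded by a primitive recursive function of $N$. Let $E'$ be the set of edges whose number of uses is not tame. We assume $E'\ne\emptyset$ and show that $\delta$ is bounded. Let $B$ be the set of $i\in I$ for which $|x_i|$ is tame on prefixes, and put $U=I\setminus B$. Call a closed walk \emph{neutral} if it lies in $E'$ and has $x_i=0$ for all $i\in B$.

By Hoffman's bound, the count vector $z$ of an $N$-walk is within a tame distance of a circulation supported in $E'$. So $E'$ is the support of a circulation. For each of its components $K$, the number of visits to $K$ is tame, and therefore so is $|x_i(z|_K)|$ for $i\in B$. A second application of Hoffman's bound gives an integral circulation $\mu$ with support $E'$ such that $x(\mu)=0$ and $x_i(\mu|_K)=0$ for all $i\in B$ and all $K$.

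We claim that for every nonempty $J\subseteq U$, some neutral walk has $x_i\ge0$ for all $i\in J$, with strict inequality for at least one. Suppose not. Along an $N$-walk, record at each time the current vertex and the current values of $x_i$ for $i\in B\cup J$. Take an initial part of a maximal segment lying in $E'$, and erase loops between equal records until all records are distinct. In the resulting sequence, no record is followed by one with the same vertex, the same $B$-values, and $J$-values at least as large. Otherwise the steps between them would form a neutral walk of the excluded kind.

Encode each record as a nonnegative vector, using the indicator of the vertex, the numbers $g_0(N)\pm x_i$ for $i\in B$, and $N+x_i$ for $i\in J$. Here $g_0$ is a primitive recursive bound for the $B$-values. The effective Dickson lemma bounds the length of the sequence. Thus the $J$-values within the segment are bounded by a primitive recursive function of $N$ and of their values at its start. There are only tamely many segments and tamely many steps outside $E'$. Iterating a primitive recursive function tamely many times gives a tame bound, so $J\subseteq B$. This contradiction proves the claim.

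Apply the claim to $U$, then to the set of coordinates in $U$ that vanish on the walk just found, and so on. Replace the resulting walks by suitable powers, chosen from last to first. We obtain neutral walks $\theta_1,\dots,\theta_r$ whose partial sums are nonnegative on $U$ and whose total is positive on $U$. The values at the end of an $N$-walk are also at most $N$, so the same argument applies backwards in time. It gives neutral walks $\theta'_1,\dots,\theta'_{r'}$ whose partial sums are nonpositive on $U$ and whose total is negative on $U$.

For a large integer $Z$, subtract the count vectors of all the $\theta_j$ and $\theta'_j$ from $Z\mu$. The result is a circulation with support $E'$, and Euler tours $\omega_1,\dots,\omega_q$ of its components are neutral. For a large integer $Y$, form the list of closed walks
\[
\theta_1^Y,\dots,\theta_r^Y,\quad\underbrace{\omega_1,\dots,\omega_q,\ \dots,\ \omega_1,\dots,\omega_q}_{Y\text{ rounds}},\quad(\theta'_{r'})^Y,\dots,(\theta'_1)^Y.
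\]
Its total label is $YZx(\mu)=0$. For $i\in U$, the partial sum of $x_i$ is at least $Y$ before the first round and after the last. By linearity it is at least $Y$ between any two rounds. So when $Y$ is large, all partial sums of the list are nonnegative on $I$.

Rename the list $\gamma_1,\dots,\gamma_m$. Joining $\gamma_1^t,\dots,\gamma_m^t$ by fixed paths gives an $N_0$-walk, with $N_0$ independent of $t$. The lengths of these walks form an increasing arithmetic progression, so $\delta$ is bounded by \eqref{eq:delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Take $p$, $c$ and $\cA$ from Lemma~\ref{lem:reduce}, with irreducible components $\cA_j$. Consider the circulations $\mu$ of total mass $1$ that are supported in a single $\cA_j$ and have $x(\mu)=0$. By Hoffman's bound, the count vector of the walk in (B) is, for large $n$, within $O(1)$ of a multiple of such a circulation. So such circulations exist. Let $\lambda$ be the maximum of $c(\mu)$ over them. It is the value of a rational linear program, hence rational, and (B) gives
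\[
\Delta(n):=\lambda n-V(pn)\ge-O(1).
\]

Let $q$ be the denominator of $\lambda$, and add the unguarded coordinate $q(c-\lambda)$ to each $\cA_j$. Let $\delta_j$ be the function $\delta$ of the resulting counter graph. By (A), $\Delta(n)\le O(\min_j\delta_j(n))$. By (A) and (B) together, the walk in (B) has $c(\pi)=V(pn)+O(1)$. Hence $\min_j\delta_j(n)\le q\Delta(n)+O(1)$.

By Lemmas~\ref{lem:poly} and~\ref{lem:pr}, each $\delta_j$ is bounded, or is $\Theta(n^{1/k})$ for an integer $k\ge1$, or has the properties in (3). The same then holds for their minimum. All coordinates vanish on a circulation attaining $\lambda$, so for its component, and therefore for the minimum, the case $k=1$ does not occur. In particular $\Delta(n)=o(n)$. Thus $v=\lambda/p$ and $D(n)=\Delta(\lfloor n/p\rfloor)+O(1)$, which proves the trichotomy. The statement about constrained systems follows from Section~\ref{sec:def}.
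\end{proof}

\section{Open questions about the error term}\label{sec:open}

Theorem~\ref{thm:class} determines the order of an unbounded error term only when it exceeds $\log n$. Below that, it gives just the two ends of the range, both of which are sharp by Theorem~\ref{thm:rates}.

\begin{quest}
Which orders of growth below $\log n$ occur as error terms of binary constrained systems?
\end{quest}

The exponents in Theorem~\ref{thm:real} are rational because they come from Dirichlet's theorem.

\begin{quest}
Is there a game with real scores for which $D(n)=\Theta(n^\theta)$ with $\theta$ irrational?
\end{quest}

Our proof of undecidability relies on exact values, and does not address the following coarser comparison.

\begin{quest}
Is it decidable whether the covering radii of two binary constrained systems differ by a bounded amount?
\end{quest}

\end{document}
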